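# Complexity of Automaton Identification via Hamiltonian Circuits

Claude

*Autonomous unpublished manuscript*

Gold proved that it is *NP*-complete to decide whether given data agree with some Mealy automaton whose states are all reached by a given set of input strings. This holds even with 2 inputs and 2 outputs, and with the given strings restricted to φ, 1, ..., 1ⁿ⁻¹ and pairwise distinguished by the data. A short proof of this theorem, with all its restrictions, is obtained by reduction from the directed Hamiltonian circuit question. The states are the vertices of the graph: one input numbers them and the other traces the circuit. The same data prove that minimum automaton identification over binary alphabets is *NP*-complete, both for Mealy automata and for deterministic acceptors.

*Contents.* 1. *Introduction.* Gold's theorem; Earlier proofs. 2. *Summary of the Simplification.* Counting with both inputs; Scope. 3. *Terminology and Notation.* Finite automata; Data and obviously different strings; The two questions. 4. *Theorem: Transition Assignment Is NP-Complete.* Circuit question and its data; Proof of the theorem; Proof of the corollary.

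## 1. INTRODUCTION

*Gold's Theorem*

Finitely many observations of a machine can always be explained by a finite automaton, but a small explanation is hard to find. The principal result of Gold (1978, Theorem 2) is that the difficulty remains when we are told an input string leading to each state, so that only the remaining transitions and the outputs have to be chosen. It follows that deciding whether $n$ states suffice is *NP*-complete. The purpose of this paper is to give a simpler proof of both statements.

*Earlier Proofs*

Gold starts from satisfiability. He rewrites the formula so that no clause mixes complemented and uncomplemented variables, pads it to have as many clauses as variables, and encodes it in a matrix with holes. A separate result, his Data Matrix Agreement Theorem, converts a suitable filling of the holes into an automaton.

The closest work to the present paper, and the simplest earlier proof I know for binary alphabets, is that of Lingg, de Oliveira Oliveira, and Wolf (2024), who credit an anonymous reviewer with simplifying their construction. They adapt Gold's reduction to deterministic acceptors and argue directly, without the matrix. They too start from formulas with unmixed clauses. Their automaton has clause states and variable states, and their data fall into 3 groups:

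1. A *counter* forces one input to run through all the states.
2. *Probes* force the other input to lead from each clause to one of its variables.
3. *Sign data* force that variable to have the truth value which the clause needs.

Another approach starts from graph coloring. The reduction of Zhang (2020) is short, but its alphabet grows with the graph. Dumitru, Yoshinaka, and Shinohara (2026) bring it down to 2 inputs by means of binary codes for vertices and edges, long chains of states, and an estimate of the number of auxiliary states. In return they obtain hardness of minimum identification for prefix-complete data. They do not treat Gold's prescribed set of strings.

## 2. SUMMARY OF THE SIMPLIFICATION

*Counting with Both Inputs*

The counter and the probes are Gold's ideas, and I use them in essentially the form given by Lingg *et al.* The step which I have not seen elsewhere is to impose the counter on *both* inputs. Then each input runs through all the states. Input 1 numbers the states, input 0 visits them in an unknown order, and each probe forbids one particular state to follow another in that order. This is already the Hamiltonian circuit question.

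So the third group of data disappears, together with the two kinds of state and the encoding and decoding of truth values. The graph needs no normal form or padding, and the automaton has no states other than the vertices. The circuit is simply the run of the automaton on $0^n$.

*Scope*

The only result assumed is the *NP*-completeness of the directed Hamiltonian circuit question, one of the original problems of Karp (1972). It takes the place of satisfiability or coloring in the earlier proofs.

Gold's Theorem 2 and its corollary are proved in full. Gold also reports, without proof, an extension by Angluin to prefix-complete data. That extension is not proved here.

## 3. TERMINOLOGY AND NOTATION

*Finite Automata*

The terminology is Gold's. The input alphabet $U$ and the output alphabet $Y$ are both $\{0,1\}$. The null string is $\phi$, and $u^k$ is the string of $k$ copies of $u$, with $u^0=\phi$.

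A *finite automaton* is a Mealy automaton. It has a finite state set $S$, an initial state, a transition function $f_{\rm tr}:S\times U\to S$, and an output function $f_{\rm out}:S\times U\to Y$. When the string $\bar u$ is applied to the initial state, $s_{\bar u}$ denotes the state reached and, if $\bar u\ne\phi$, $b(\bar u)$ denotes the last output. Since the automaton is deterministic,

$$s_{\bar u}=s_{\bar v}\quad\text{implies}\quad b(\bar u\bar w)=b(\bar v\bar w)\ \text{ for all }\bar w\ne\phi. \tag{1}$$

*Data and Obviously Different Strings*

*Data* $D$ is a finite set of pairs $\bar u\to y$, where the $\bar u$ are distinct non-null input strings and $y\in Y$. An automaton *agrees* with $D$ if $b(\bar u)=y$ for each pair.

Strings $\bar u,\bar v$ are *obviously different* w.r.t. $D$ if, for some $\bar w\neq\phi$, $D$ assigns different outputs to $\bar u\bar w$ and $\bar v\bar w$. By (1), such strings reach different states in every automaton which agrees with $D$.

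*The Two Questions*

A set of *test states* is a finite set $T$ of input strings containing $\phi$. The states of an automaton are *reachable by* $T$ if $S=\{s_{\bar u}:\bar u\in T\}$.

*Transition assignment*, $Q_{\rm TrAss}(D,T)$: Does $D$ agree with some automaton whose states are reachable by $T$?

*Minimum automaton identification*, $Q_{\min}(D,n)$: Does $D$ agree with some automaton which has $n$ states?

## 4. THEOREM. TRANSITION ASSIGNMENT IS NP-COMPLETE

Let $T_n=\{\phi,1,\dots,1^{n-1}\}$.

**THEOREM** (Gold, 1978). *With 2 inputs and 2 outputs, $Q_{\rm TrAss}(D,T)$ is NP-complete, even when restricted to instances in which $T=T_n$ for some $n$ and the members of $T$ are pairwise obviously different w.r.t. $D$.*

**COROLLARY** (Gold, 1978; Lingg *et al.*, 2024, for acceptors). *With 2 inputs and 2 outputs, $Q_{\min}(D,n)$ is NP-complete. The same holds for deterministic finite acceptors, with outputs 1 and 0 read as "accept" and "reject."*

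*Circuit Question and Its Data*

A *Hamiltonian circuit* of a directed graph is a directed cycle which visits every vertex exactly once. Karp (1972) proved that it is *NP*-complete to decide whether a given directed graph has one.

Let $G$ be a directed graph with vertices $0,1,\dots,n-1$, where $n\ge2$. We use $n$ as a second name for vertex $0$. Let $D_G$ consist of the following data:

$$u^k\to0\ \ (0<k<n),\qquad u^n\to1,\qquad\text{for both } u=0 \text{ and } u=1; \tag{A}$$

$$1^i\,0\,1^{n-j}\to0\qquad\text{whenever }(i,j)\text{ is not an arc of }G\quad(0\le i<n,\ \ 0<j\le n). \tag{B}$$

A string in (B) contains exactly one 0, so it is neither $0^n$ nor $1^n$. Hence no string is assigned both outputs. There are $O(n^2)$ strings, each of length less than $2n$, and they can be listed in polynomial time.

*Proof of the Theorem*

The question is in *NP*: guess an automaton with at most ${\rm Card}(T)$ states and run it on the strings of $T$ and $D$. For hardness, map $G$ to $(D_G,T_n)$.

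*Step 1. For each input $u$, the strings $\phi,u,\dots,u^{n-1}$ are pairwise obviously different w.r.t. $D_G$.*

Let $0\le i<j<n$, and append $u^{n-j}$ to $u^i$ and to $u^j$. By (A), the outputs are 0 and 1 respectively.

*Step 2. If $G$ has a Hamiltonian circuit, then $D_G$ agrees with an $n$-state automaton whose states are reachable by $T_n$.*

Take the vertices as states, with 0 initial. Input 1 leads from $i$ to $i+1 \bmod n$, so the states are reachable by $T_n$. Input 0 leads from $i$ to its successor $h(i)$ on the circuit. A transition has output 1 iff it enters state 0.

Either input, when repeated, first returns to state 0 after $n$ steps. This gives (A). The string $1^i01^{n-j}$ leads to state $h(i)-j \bmod n$, which is 0 only if $(i,j)$ is an arc of the circuit. This gives (B).

*Step 3. If $D_G$ agrees with an automaton with at most $n$ states, then $G$ has a Hamiltonian circuit.*

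By Step 1, for each input $u$ the strings $\phi,u,\dots,u^{n-1}$ reach every state exactly once. Using $u=1$, give the state $s_{1^i}$ the number $i$, for $0\le i<n$. Using $u=0$, the numbers $v_0,\dots,v_{n-1}$ of the states reached by $\phi,0,\dots,0^{n-1}$ list every vertex once, with $v_0=0$. Close this list by putting $v_n=n$.

Let $(i,j)=(v_{k-1},v_k)$, where $1\le k\le n$. By (1),

$$b(1^i\,0\,1^{n-j})\;=\;b(0^k\,1^{n-j})\;=\;\begin{cases}b(1^n)&\text{if }k<n,\\ b(0^n)&\text{if }k=n.\end{cases}$$

Here the first equality uses $s_{1^i}=s_{0^{k-1}}$. The second uses $s_{0^k}=s_{1^j}$ with $j<n$ when $k<n$, and $j=n$ when $k=n$. In both cases the value is 1 by (A), so $(i,j)$ is an arc by (B). Thus $v_0,v_1,\dots,v_n$ is a Hamiltonian circuit.

Step 1 shows that $(D_G,T_n)$ satisfies the restrictions of the theorem. An automaton whose states are reachable by $T_n$ has at most $n$ states, so Steps 2 and 3 show that the answer to $Q_{\rm TrAss}(D_G,T_n)$ is yes iff $G$ has a Hamiltonian circuit. ∎

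*Proof of the Corollary*

By Steps 2 and 3, the answer to $Q_{\min}(D_G,n)$ is also yes iff $G$ has a Hamiltonian circuit.

The same reduction serves for acceptors. In Step 2, make 0 the only accepting state. To apply Step 3, regard an acceptor as a Mealy automaton on the same states which outputs 1 exactly when it enters an accepting state.

For membership in *NP*, in either model, let $L$ be the total length of the strings of $D$. If $n\le L$, guess the automaton and check it. If $n>L$, the answer is yes. Indeed, the tree of prefixes of these strings has at most $L+1$ nodes. Take the nodes as states, label the tree as $D$ requires, add unused states to make $n$, and complete the automaton arbitrarily. ∎
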